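# Optimal Conformal Calibration without a Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control usually relies on monotone losses or on a fallback strictly inside the budget. We study what can be attained without either, for any number of bounded signed losses and validity under every exchangeable law. For a finite menu of proposals and every regular distribution, the attainable decisions form, up to closure, a face of the oracle's feasible polytope. Validity can forbid a proposal or force a budget to be spent exactly, and it has no other asymptotic cost. A linear-time wrapper boosts any valid rule to the optimum of its face with regret $O(n^{-1/2})$. Signed paired constraints force equality. For that case we construct a calibrator whose $m$ expected risks equal those of a randomized reference at every sample size. With $K$ proposals and metrics that can each be moved by $\sigma$, its regret has the minimax order $\min\{1,(m/\sigma)\sqrt{\log K/n}\}$. The lower bound also covers rules allowed to violate the constraints by a small multiple of the estimation error.

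## 1 Introduction

A calibrated rule uses held-out losses to decide how often each proposed modification is served. Conformal risk control keeps its expected loss within budget under every exchangeable law [1]. Qiao et al. [2] ask how much useful modification this requirement permits. Their operator, ACRC, is admissible and minimax among scalar activation probabilities for one nonnegative loss. Their theory does not cover rules that select users, comparisons at equal risk, or deployable guarantees on signed utility.

These gaps are instances of one question: given arbitrary losses, what is the best utility of a valid rule? When the budget leaves room, one can subtract a concentration term. A constraint such as "no worse than the reference" leaves no room. It is then unclear whether a valid rule can learn anything.

Our starting point is the product identity that proves ACRC valid. Every valid rule satisfies a polynomial identity of this kind once its unused budget is treated as a statistic. Determinants give directions that preserve the identity and can be estimated without bias. Moving in those directions reaches the best attainable decision while validity stays exact.

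We make three contributions.

1. **The attainable decisions.** For every finite menu, we characterize what valid rules can attain at regular laws and reach the optimum in linear time. The characterization is explicit for strictly feasible problems, signed paired problems, and one risk on a finite alphabet.
2. **Equal risks at the minimax rate.** We hold $m$ arbitrary expected risks exactly at their reference values while optimizing utility over a policy class. For finite classes, the upper and lower regret bounds match in all parameters.
3. **A separation between sampling assumptions.** For sign-symmetric gains, guaranteeing nonnegative expected gain under exchangeability forces zero gain. Under iid sampling, the same guarantee is compatible with optimal gain.

## 2 Related Work

**Risk control.** CRC treats one monotone loss with a safe endpoint [1]. Bai and Ramdas characterize validity through augmented samples and improve CRC in that setting [3]. MultiRisk calibrates several thresholds [4], and SCoRE makes user-specific decisions [5]. For non-monotone losses, Angelopoulos pays a stability term [6]. Aldirawi, Li, and Guo pay $\sqrt{\log K/n}$ on a grid under iid sampling, and restore validity when a fallback has that much margin [7]. Tibshirani, Barber, and Ramdas develop universality, impossibility, and optimality for prediction sets [8]. We know of no earlier description of the attainable decisions for general risk constraints.

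**Improvement over a reference.** Conformal Policy Control regulates departures from a safe policy under a risk budget [9]. Safe policy improvement protects one or several metrics with high probability [10, 11]. Absolutely expedient learning rules improve a single expected payoff under independent sampling [12]. Theorem 5.4 extends that last guarantee to several metrics.

**Exact identities from unbiased estimation.** Lemma 3.1(a) is the completeness of symmetric statistics [13]. Wijsman and Linnik built similar tests from polynomial relations [14, 15]. Unbiased determinant estimates appear in peer prediction and Bernoulli factories [16, 17]. Our walk resembles the cube method, where the constraints are known [18]. The complex weights in Appendix A.4 are a nonparametric analogue of Stefanski's imaginary noise [19]. The idea of averaging before enforcing a probability range comes from ACRC [2].

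## 3 Decisions under Signed Risk Constraints

An observation $z$ contains the features and feedback of one unit. There are $K$ frozen proposals, each of which may depend on the features. The observation determines utilities $g(z)\in[-1,1]^K$ and a matrix $M(z)\in[-1,1]^{m\times K}$. Entry $(k,a)$ is the $k$th loss of proposal $a$ minus its budget, or its change from a reference. No monotonicity is assumed.

A rule maps $n$ observations to a probability vector $q$ over the proposals. It is **valid** if

$$
\mathbb E\,[M(Z_{n+1})\,q(Z_{1:n})]\le 0 \tag{1}
$$

coordinatewise for every exchangeable law. It is **neutral** if equality always holds. This covers calibration on a uniform subset of a fixed population with evaluation on the complement. A rule may ignore observations, so valid rules of different sizes can be averaged.

For a bounded statistic $f$, write $f[P]$ for its mean under iid sampling from $P$. The utility of $q$ at $P$ is $g[P]^\top q[P]$. Throughout, $|\cdot|$ is the largest absolute entry.

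**Lemma 3.1.**

(a) If a bounded statistic $f$ satisfies $f[P]=0$ for all $P$, then $\mathbb Ef=0$ under every exchangeable law.

(b) A rule $q$ of size $n$ is valid if and only if a bounded statistic $u\ge0$ of at most $n+1$ observations satisfies $M[P]q[P]+u[P]=0$ for all $P$. One can take $u\le1$.

*Proof.* (a) Let $F$ be the symmetrization of $f$ in its $N$ arguments. For $P=\sum_{i\le N}p_i\delta_{z_i}$, the mean $F[P]$ is a homogeneous polynomial in $p$. It vanishes on the simplex, hence identically. Its coefficient of $p_1\cdots p_N$ is $N!\,F(z_{1:N})$, so $F=0$.

(b) If $q$ is valid, let $u$ be minus the symmetrization of $M(z_{n+1})q(z_{1:n})$. Applying (1) to a uniform permutation gives $u\ge0$. The converse follows from (a). ∎

We identify a valid rule with the nonnegative pair $w=(q,u)$ of action and slack coordinates, and extend $g$ by zeros. Define

$$
A(z)=\begin{pmatrix}M(z)&I_m\\ \mathbf 1^\top&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad
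\mathcal O(P)=\{v\ge0:A[P]v=b\}.
$$

The polytope $\mathcal O(P)$ contains the decisions available to an oracle that knows $P$. Every valid rule has $w[P]\in\mathcal O(P)$. For a set $J$ of coordinates, let $\mathcal O_J(P)$ be the face on which all coordinates outside $J$ vanish.

## 4 Boosting a Valid Calibrator

**A move that leaves risk unchanged.** Take three proposals with losses $f\in[0,1]^3$ and a uniform reference. After one observation, serve

$$
q=\tfrac13\mathbf 1+\tfrac13(f_2-f_3,\ f_3-f_1,\ f_1-f_2).
$$

On a new unit with losses $f'$, the change in loss is $\det(f',f,\mathbf 1)/3$. This is antisymmetric in the two observations, so its mean is zero under exchangeability.

To find such moves in general, let $A_J$ denote the columns of $A$ in $J$, and put $r=\max_Q\operatorname{rank}A_J[Q]$. Call $P$ **$J$-regular** if $A_J[P]$ has rank $r$. For $G=A_J[Q]^\top A_J[Q]$, let $c_j(Q)$ be the sum of the principal $j\times j$ minors of $G$, with $c_0=1$. Define

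$$
N_J(Q)=\sum_{j=0}^r c_{r-j}(Q)(-G)^j=c_r(Q)\,\operatorname{Proj}_{\ker A_J[Q]}. \tag{2}
$$

The second equality holds because the sum is $\prod_{j\le r}(\lambda_jI-G)$, where $\lambda_1,\ldots,\lambda_r$ are the largest eigenvalues of $G$. Moreover, $c_r(Q)>0$ exactly when $Q$ is $J$-regular.

The entries of $N_J(Q)$ are polynomials of degree at most $2m+2$ in $M[Q]$. Evaluating the factors of each monomial on distinct observations gives a bounded unbiased estimator $\widehat N_J$. We center each column so that its action coordinates sum to zero, which leaves its mean unchanged. Choose $C_0=C_0(K,m)$ with $|\widehat N_Jd|\le C_0$ whenever $|d|\le2$.

**Algorithm 1.** The input is a valid seed rule $w^0$ using $n_0$ observations. Set $L=\lfloor n/(n_0+2m+3)\rfloor\ge1$. All blocks below are disjoint.

1. Average $w^0$ over $L$ blocks to obtain $\bar w$. Let $J$ be its support.
2. Form the empirical law $\widehat P$ of $L$ further observations. If $\widehat c=c_r(\widehat P)=0$, return $\bar w$.
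3. Among vectors $d$ supported on $J$ with $A[\widehat P]d=0$ and $\bar w+d\ge0$, maximize $g[\widehat P]^\top d$. Break ties lexicographically. The constraints imply $|d|\le2$.
4. From $L$ further blocks, form steps $\xi_t=\widehat N_J^{(t)}d/(L\widehat c)$. Put $\beta=C_0/(L\widehat c)$.
5. Starting at $\bar w$, add the steps in order while every coordinate in $J$ is at least $\beta$. Return the final vector.

**Theorem 4.1.** Algorithm 1 is valid. Let $J$ be the support of $w^0[P]$. If $P$ is $J$-regular, the utility at $P$ is at least

$$
\max_{v\in\mathcal O_J(P)}g[P]^\top v-Cn^{-1/2},
$$

where $C$ depends on $P$, the seed, $K$, and $m$.

*Proof of validity.* Steps have size at most $\beta$ and preserve the sum of the action coordinates. The output $w$ is therefore nonnegative, and its action part is a probability vector. It is bounded because no step is taken when $\beta>1$.

Fix any law $Q$ and condition on steps 1–3. Whether $\xi_t$ is added depends only on earlier steps. By (2), its mean lies in $\ker A[Q]$. Hence $A[Q]w[Q]=A[Q]w^0[Q]=b$, and Lemma 3.1 applies. ∎

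Appendix A.1 proves the utility bound. For fixed $K$, $m$, and seed, the algorithm takes $O(n)$ arithmetic operations and one linear program.

## 5 From Validity to Attainable Utility

### 5.1 The attainable face

Let $J(P)$ contain the coordinates $i$ for which some valid rule, of any size, has $w_i[P]>0$. Call $P$ **regular** if it is $J(P)$-regular.

Irregularity requires one of finitely many nonzero polynomials in $M[P]$ to vanish. Regular laws are therefore dense in total variation. On a finite alphabet, almost every law is regular.

**Theorem 5.1.** Suppose a valid rule exists.

(a) $J(P)$ depends only on the null sets of $P$.

(b) If $P$ is regular, then

$$
\overline{\{w[P]:w\text{ valid}\}}=\mathcal O_{J(P)}(P).
$$

With one fixed seed, Algorithm 1 comes within $O(n^{-1/2})$ of the best utility of all valid rules, at every regular law with the same null sets as $P$.

(c) For every $P$, either some constraint is tight at $P$ for all valid rules, or $P$ is regular and the face is all of $\mathcal O(P)$.

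*Proof.* Whether a nonnegative statistic has positive mean depends only on null sets. This proves (a).

The set of means in (b) is convex and lies in the face. An average of at most $K+m$ valid rules gives a seed with support $J(P)$. Theorem 4.1 gives the rate. Applying it to every constant utility vector shows that the set of means and the face have the same support function in the action coordinates. Those coordinates determine the slack, which proves (b).

For (c), suppose no constraint is always tight. Choose a seed $(q^0,u^0)$ with $0\le u^0\le1$ and $u^0[P]>0$. Let $\phi=\prod_ku^0_k$ and $\phi_{-k}=\prod_{j\ne k}u^0_j$, with every factor evaluated on its own block. Let $\bar q$ be uniform, and set $q=(1-\phi/2)q^0+(\phi/2)\bar q$, using another block for $q^0$. Then

$$
-(M[Q]q[Q])_k=u_k^0[Q]\left\{1-\tfrac12\phi[Q]-\tfrac12\phi_{-k}[Q]\,(M[Q]\bar q)_k\right\}.
$$

The right side is the mean of a nonnegative statistic. Thus $q$, padded with unused observations, is valid. It gives every proposal positive mean weight at $P$, so $J(P)$ contains all coordinates. Finally, $A[Q]$ always has rank $m+1$. ∎

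### 5.2 Identifying the face

Call a problem **balanced** if every $P$ admits a law $P'$ and $c\in(0,1]$ with $cM[P]+(1-c)M[P']=0$. This holds whenever the feedback can reverse the sign of $M$. An example is the paired net utility of [2], which changes sign when the relevance labels are flipped.

Let $\mathcal N$ be the set of probability vectors $q$ with $M(z)q=0$ for all $z$. Let $J_0$ be the union of their supports.

**Proposition 5.2.**

(a) Suppose there is $\gamma>0$ such that every $P$ admits a probability vector $q$ with $M[P]q\le-\gamma\mathbf 1$. Then valid rules exist, and $J(P)$ contains all coordinates for every $P$.

(b) In a balanced problem, valid rules exist if and only if $\mathcal N\ne\varnothing$. All of them are neutral, and $J(P)=J_0$ for every $P$.

(c) Let $m=1$, let the alphabet be finite, and let $P$ have full support. Valid rules exist if and only if some $q$ has $M(z)q\le0$ for all $z$. If such a $q$ has negative loss at some $z$, then $J(P)$ contains all coordinates. Otherwise $J(P)=J_0$.

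Part (a) needs no common safe proposal and uses Blackwell's approachability argument [20]. Part (b) shows why a reference should be randomized. If it gives every proposal positive weight, all proposals remain available under the paired constraints.

Regularity cannot be dropped from Theorem 5.1.

**Proposition 5.3.** Let an observation be a pair $(F,g)$, where $F$ ranges over all of $[0,1]^{m\times K}$. Let $Mq=F(q-q^0)$ for a reference mixture $q^0$. If $\operatorname{rank}M[P]<m$, every valid rule has $q[P]=q^0$. A valid rule with $n<m$ has $q[P]=q^0$ for every $P$.

### 5.3 Exchangeable and independent sampling

Take the negative paired utility gain as a constraint in a balanced problem. By Proposition 5.2(b), a rule that never loses expected utility under exchangeability never gains any. Independence changes this conclusion.

**Theorem 5.4.** Suppose some $q^0\in\mathcal N$ has full support. There are rules satisfying (1) for every iid law whose utility is within $O(n^{-1/2})$ of the optimum over all of $\mathcal O(P)$, at every $P$ with $\operatorname{rank}M[P]=m$.

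## 6 Policy Learning at Matched Risk

Signed paired constraints force equality, and the constant in Theorem 4.1 is not uniform. We now obtain optimal uniform bounds for equality constraints.

Let $\pi(a\mid x)$ be a policy on finitely many actions, where $x$ is the feature part of $z$. Let $f_0(a,z)\in[0,1]$ be utility, and let $f_1,\ldots,f_m\in[0,1]$ be the protected metrics. For a reference policy $\pi_0$, define

$$
\ell_k(\pi,z)=\sum_a\{\pi(a\mid x)-\pi_0(a\mid x)\}f_k(a,z).
$$

Write $g=\ell_0$ and $\ell=(\ell_1,\ldots,\ell_m)$, with means $g(\pi,P)$ and $\ell(\pi,P)$. A learned policy is neutral if $\mathbb E\,\ell(\widehat\pi,Z_{n+1})=0$ under every exchangeable law. All candidate policies satisfy $\tau\pi\le\pi_0$ for some $\tau\in(0,1]$.

### 6.1 An averaged determinant calibrator

Freeze a proposal $\pi_*$, a scale $\sigma\in(0,1]$, and correctors $\pi_j^\pm$ for $j\le m$. Corrector $\pi_j^\pm$ is meant to change the risks by $\pm\sigma e_j$, but validity does not require this. Let $\pi_\circ$ be the average of the $2m$ correctors.

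Form the $m\times(m+2)$ matrix $X(z)=(x_*,x_\circ,Y)$ with

$$
x_*=\ell(\pi_*,z),\qquad x_\circ=\ell(\pi_\circ,z),\qquad
Ye_j=\tfrac12\{\ell(\pi_j^+,z)-\ell(\pi_j^-,z)\}-\sigma e_j.
$$

For $\eta\in[0,1]$, put $H=Y/\sigma$ and $y_\eta=\{(1-\eta)x_*+\eta x_\circ\}/\sigma$. The polynomials

$$
s=\det(I+H),\qquad t=-\operatorname{adj}(I+H)\,y_\eta
$$

in the entries of $X$ satisfy Cramer's identity

$$
s\,y_\eta+(I+H)t=0. \tag{3}
$$

Take $2h$ calibration observations. For a subset $B$ of size $h$, let $\bar X_B$ be the mean of $X$ on $B$, and set

$$
\kappa=16\sqrt{\frac{\log(3m/\tau)}h},\qquad \eta_B=\frac{66m}{\sigma}\big(|\bar X_B|+\kappa\big).
$$

If $\eta_B<1$, let $\widehat s_B,\widehat t_B$ be the U-statistics of $s,t$ on $B^c$, with $\eta=\eta_B$. That is, the factors of each monomial are evaluated on distinct observations, and all such choices are averaged. The calibrator is

$$
\widehat\pi=\pi_0+\operatorname*{avg}_B\,(1-\eta_B)_+\Big[\widehat s_B\{(1-\eta_B)\pi_*+\eta_B\pi_\circ-\pi_0\}+\tfrac12\sum_j\widehat t_{B,j}(\pi_j^+-\pi_j^-)\Big]. \tag{4}
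$$

A single split can produce negative probabilities, and clipping them would destroy (3). The average over all splits needs no clipping.

**Theorem 6.1.** For every sample, $\widehat\pi$ is a policy. It is neutral. If the calibration observations are iid from $P$, or drawn without replacement from a population with empirical law $P$, then

$$
\mathbb E\sup_x\operatorname{TV}\big(\widehat\pi(\cdot\mid x),\pi_*(\cdot\mid x)\big)\le\frac{200m}{\sigma}\big(|X[P]|+\kappa\big).
$$

Here $|X[P]|$ measures how far the frozen policies miss their intended risks. They may come from any learning algorithm.

### 6.2 Minimax regret

Let $\Pi$ be a convex class of candidates containing $\pi_0$. Define

$$
\operatorname{OPT}(P)=\sup\{g(\pi,P):\pi\in\Pi,\ \ell(\pi,P)=0\},
$$

$$
\sigma(P)=\sup\{\sigma\ge0:\pm\sigma e_j\in\ell(\Pi,P)\text{ for all }j\}.
$$

Thus $\sigma(P)$ is the amount by which each metric can be moved while the others stay fixed.

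Put $h=\lfloor n/3\rfloor$, and let $\widehat P$ be the empirical law of $h$ selection observations. Choose $\pi_*$ attaining $\operatorname{OPT}(\widehat P)$. Choose correctors attaining $\widehat\sigma=\sigma(\widehat P)$. Apply (4) with scale $\widehat\sigma$ to $2h$ other observations, or return $\pi_0$ if $\widehat\sigma=0$ or $h=0$.

We assume that the empirical images of $\Pi$ under $(g,\ell)$ are compact and that these choices are measurable. Both hold for the convex hull of finitely many policies. Let

$$
D=\sup_{\pi\in\Pi}\max_{0\le k\le m}|\ell_k(\pi,\widehat P)-\ell_k(\pi,P)|.
$$

**Theorem 6.2.**

(a) This rule is neutral. Under iid sampling with $\sigma(P)>0$ and $n\ge3$,

$$
\operatorname{OPT}(P)-\mathbb E\,g(\widehat\pi,P)\le\frac{404m}{\sigma(P)}(\mathbb ED+\kappa).
$$

(b) Let $\Pi$ consist of all mixtures of $K\ge\max\{1024,3m\}$ actions with unrestricted metrics. Let $\pi_0$ be uniform and $0<\sigma\le1/4$. Up to absolute constants,

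$$
\inf_{\widehat\pi\text{ neutral}}\ \sup_{P:\,\sigma(P)\ge\sigma}\big\{\operatorname{OPT}(P)-\mathbb E\,g(\widehat\pi,P)\big\}\asymp\min\left\{1,\frac m\sigma\sqrt{\frac{\log K}n}\right\}.
$$

The lower bound holds for every rule whose expected risk changes under iid sampling are at most $\theta/4$, where

$$
\theta=\min\left\{\tfrac14,\ \tfrac15\sqrt{\log\lfloor K/4\rfloor/n}\right\}.
$$

**User selection at the risks of ACRC.** Compute the ACRC activation $p$ on separate users. If $0<p<1$, take activation with probability $p$ as $\pi_0$. Every user-specific gate is then a candidate, with $\tau=\min\{p,1-p\}$. Otherwise keep the ACRC decision.

With the two normalized downside losses as metrics, the resulting rule has exactly the expected risks of ACRC on every fixed population. Under iid sampling and conditional on $p$, part (a) bounds its regret against the best gate in $\Pi$ with those risks.

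## 7 Discussion and Conclusion

At regular laws, exchangeable validity restricts which proposals can be used and which budgets can be left unspent. Everything else available to an oracle can be learned. When all risks must match a randomized reference, exact equality does not worsen the minimax rate.

The guarantees average over calibration data and serving randomness. They do not protect each user or each realized calibration set. The constants in Section 6 are large, and (4) takes exponential time as written. We identify $J(P)$ only in the cases of Proposition 5.2. The general finite case is related to finding positive elements in polynomial modules [21].

## References

1. A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
2. X. Qiao, Y. Lin, Z. Chen, X. Wang, T. Yao. Efficient conformal calibration for paired recommendation decisions. arXiv:2611.01053.
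3. T. Bai, A. Ramdas. A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.
4. S. Joshi, Y. Sun, H. Hassani, E. Dobriban. MultiRisk: Multiple risk control via iterative score thresholding. arXiv:2512.24587.
5. T. Bai, Y. Jin. Conformal selective prediction with general risk control. arXiv:2603.24704.
6. A. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151.
7. T. Aldirawi, Y. Li, W. Guo. Conformal risk control under non-monotone losses. arXiv:2604.01502.
8. R. Tibshirani, R. Barber, A. Ramdas. Conformal prediction through the lens of hypothesis testing. arXiv:2608.27310.
9. D. Prinster et al. Conformal policy control. arXiv:2603.02196.
10. P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. ICML, 2015.
11. B. Cho, A.-R. Pop, A. Evnine, N. Kallus. SNPL: Simultaneous policy learning and evaluation for safe multi-objective policy improvement. arXiv:2503.12760.
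12. T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. Econometrica, 2004.
13. P. Halmos. The theory of unbiased estimation. Ann. Math. Statist., 1946.
14. R. Wijsman. Incomplete sufficient statistics and similar tests. Ann. Math. Statist., 1958.
15. Yu. Linnik. Statistical Problems with Nuisance Parameters. AMS, 1968.
16. Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. SODA, 2020.
17. R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. STOC, 2021.
18. J.-C. Deville, Y. Tillé. Efficient balanced sampling: The cube method. Biometrika, 2004.
19. L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods, 1989.
20. D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
21. M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\ldots,x_k])^n$ contain a positive element? Monatsh. Math., 2003.
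22. A. Goldman, A. Tucker. Theory of linear programming. In Linear Inequalities and Related Systems, 1956.
23. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix A. Complete Proofs

### A.1 Utility of the boosted rule

*Proof of the bound in Theorem 4.1.* Constants may depend on $P$, the seed, $K$, and $m$. Let $\varepsilon$ be the largest of

$$
|\bar w-w^0[P]|,\qquad |M[\widehat P]-M[P]|,\qquad |g[\widehat P]-g[P]|.
$$

Then $\mathbb E\varepsilon^2=O(1/L)$. Coordinates of $\bar w$ outside $J$ vanish almost surely. For a small constant $c>0$, with probability $1-O(1/L)$, all coordinates in $J$ and the number $\widehat c$ are at least $c$. Utility is bounded, so we may work on this event.

Let $v^*$ be optimal on the face and put $d^*=v^*-w^0[P]$. By (2), the projection $d'$ of $d^*$ onto $\ker A_J[\widehat P]$ is $d^*+O(\varepsilon)$. Hence $\bar w+d'\ge-O(\varepsilon)$. Since $\bar w\ge c$ on $J$, the vector $(1-C\varepsilon)_+d'$ is feasible in step 3 for a suitable $C$. Therefore

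$$
g[P]^\top d\ge g[P]^\top d^*-O(\varepsilon).
$$

Since $N_J(\widehat P)d=\widehat c\,d$, each step has conditional mean $(d+O(\varepsilon))/L$. Each also has size $O(1/L)$. By Doob's inequality,

$$
\varepsilon'=\max_{t\le L}\Big|\sum_{i\le t}\xi_i-\frac tLd\Big|
$$

has conditional mean $O(\varepsilon+L^{-1/2})$.

The straight path $\bar w+td/L$ is at least $c(1-t/L)$ on $J$. If the walk halts after $T<L$ steps, then $c(1-T/L)\le\varepsilon'+\beta$. In all cases the output is $\bar w+d+O(\varepsilon'+1/L)$. Taking expectations completes the proof. ∎

### A.2 The three explicit cases

*Proof of Proposition 5.2.*

(a) For each probability vector $\lambda$ on the constraints, the minimax theorem gives $q_\lambda$ with $\lambda^\top M(z)q_\lambda\le-\gamma$ for all $z$. Process the observations in order. Choose $\lambda_t$ by exponential weights on the past vectors $M(Z_i)q_{\lambda_i}$. The standard regret bound gives, for every sequence,

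$$
\frac1n\sum_{t\le n}M(Z_t)q_{\lambda_t}\le\big(-\gamma+\sqrt{2\log m/n}\big)\mathbf 1.
$$

Under exchangeability, replacing $M(Z_t)$ by $M(Z_{n+1})$ preserves the mean of term $t$. For large $n$, the rule $n^{-1}\sum_tq_{\lambda_t}$ is thus valid with positive slack in every constraint. Apply Theorem 5.1(c).

(b) Let $(q,u)$ be valid and fix $P$. Choose $Q=cP+(1-c)P'$ with $M[Q]=0$. Then $u[Q]=0$, so $u[P]=0$. Since $P$ was arbitrary, the rule is neutral.

For $Q_\epsilon=(1-\epsilon)Q+\epsilon\delta_z$, neutrality reads $\epsilon M(z)q[Q_\epsilon]=0$. Dividing by $\epsilon$ and letting it vanish gives $q[Q]\in\mathcal N$. The support of $q[P]$ lies in that of $q[Q]$, hence in $J_0$. Conversely, every constant rule in $\mathcal N$ is valid.

(c) If no $q$ has $M(z)q\le0$ for all $z$, the minimax theorem gives a law under which every proposal has positive risk. If such a $q$ exists, it is a valid constant rule. If it has negative loss somewhere, it has positive slack at $P$, and Theorem 5.1(c) applies.

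In the remaining case, the matrix game has value zero and its optimal mixtures are exactly $\mathcal N$. Strict complementarity [22] gives an optimal pair in which each pure strategy either has positive weight or is strictly suboptimal against the opponent. The optimal law $Q$ in this pair therefore has full support. It satisfies $M[Q]\ge0$, with strict inequality outside $J_0$. Validity forces $u[Q]=0$ and $q_a[Q]=0$ for $a\notin J_0$. The same holds at $P$, which has the same null sets. ∎

### A.3 Singular laws and independent sampling

*Proof of Proposition 5.3.* Replacing each entry of $F$ by one minus itself reverses the sign of $M$. The problem is balanced, so valid rules are neutral.

Suppose $\lambda^\top M[P]=0$ with $\lambda\ne0$. Neutrality at $P_\epsilon=(1-\epsilon)P+\epsilon\delta_z$ gives $\lambda^\top M(z)q[P_\epsilon]=0$. In the limit, $\lambda^\top F(q[P]-q^0)=0$ for every $F$. Hence $q[P]=q^0$.

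For general $P$, let $P^{(k)}$ be its image when only row $k$ of $F$ is reflected. Put

$$
Q_p=\Big(1-\sum_kp_k\Big)P+\sum_kp_kP^{(k)}.
$$

Row $k$ of $M[Q_p]$ is $1-2p_k$ times that of $M[P]$. By the first part, the polynomial $q[Q_p]-q^0$ vanishes on a relatively open subset of each hyperplane $p_k=1/2$. It is therefore divisible by $\prod_k(1-2p_k)$. Its degree is at most $n$, so it is zero when $n<m$. Set $p=0$. ∎

*Proof of Theorem 5.4.* Run the walk of Algorithm 1 on the action coordinates, starting from $q^0$, with the following changes. Let $\Gamma_Q$ be $M[Q]$ with the row $\mathbf 1^\top$ appended. Put $\widehat c=\det(\Gamma_{\widehat P}\Gamma_{\widehat P}^\top)$.

Let $d$ maximize empirical utility subject to $M[\widehat P]d\le0$ and $q^0+d$ being a probability vector. Put $y=\Gamma_{\widehat P}d$, which is nonpositive with last entry zero. Replace $\widehat N_Jd$ by a centered unbiased estimator of the polynomial

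$$
v(Q)=\det(\Gamma_Q\Gamma_Q^\top)\,d-\Gamma_Q^\top\operatorname{adj}(\Gamma_Q\Gamma_Q^\top)(\Gamma_Qd-y),
$$

and let $C_0$ bound this estimator. We have $\Gamma_Qv(Q)=\det(\Gamma_Q\Gamma_Q^\top)\,y\le0$. Every step therefore has nonpositive conditional mean risk under every iid law. Since $q^0$ has zero risk, (1) follows.

If $M[P]$ has rank $m$, then $\Gamma_P$ has rank $m+1$, because $M[P]q^0=0$ and $\mathbf 1^\top q^0=1$. Let $q^0+d^*$ be oracle optimal. When $\widehat c\ge c$, there is $d'=d^*+O(\varepsilon)$ with $\Gamma_{\widehat P}d'=\Gamma_Pd^*$. Also $v(\widehat P)=\widehat c\,d$. These two facts replace the two uses of (2) in Appendix A.1, and the rest of that proof is unchanged. ∎

### A.4 Averaged determinants

Each entry of $X(z)$ has absolute value at most two and ranges over an interval of length at most two.

**Lemma A.1.** Let $\widehat s,\widehat t$ be the U-statistics on any $h\ge2m$ observations with mean matrix $\bar X$. Then

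$$
|\widehat s-1|+m|\widehat t|\le\sum_{j=1}^m\left[\frac{11m}\sigma\left(\frac{|\bar X|}{\sqrt j}+\frac8{\sqrt h}\right)\right]^j.
$$

*Proof.* Let $\zeta_i=2e^{\mathrm i\vartheta_i}$, where the $\vartheta_i$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\mathbb E\zeta_i=1$ and $\mathbb E\zeta_i^k=0$ for $k\ge2$. Put $\widetilde X=h^{-1}\sum_i\zeta_iX_i$.

For a homogeneous polynomial $\varphi$ of degree $j\le m$ with U-statistic $U\varphi$, terms that repeat an observation have mean zero. Thus

$$
\mathbb E\varphi(\widetilde X)=\frac{h(h-1)\cdots(h-j+1)}{h^j}\,U\varphi,\qquad |U\varphi|\le2^j\,\mathbb E|\varphi(\widetilde X)|.
$$

Symmetrization and Khintchine's inequality bound the $L^p$ norm of each entry of $\widetilde X-\bar X$ by $8\sqrt{(p-1)/h}$ for $p\ge2$. Each entry of $H$ and $y_\eta$, evaluated at $\widetilde X$, therefore has $L^{j+1}$ norm at most

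$$
\nu_j=\big(|\bar X|+8\sqrt{j/h}\big)/\sigma.
$$

By Minkowski's inequality, the Euclidean length of a row of $j$ such entries has $L^{j+1}$ norm at most $\sqrt j\,\nu_j$. By Hadamard's and Hölder's inequalities, a $j\times j$ minor has mean modulus at most $(\sqrt j\,\nu_j)^j$.

The degree-$j$ part of $s$ is a sum of $\binom mj$ such minors. The entry $-t_k$ is the determinant of $I+H$ with column $k$ replaced by $y_\eta$. Its degree-$j$ part is a sum of $\binom{m-1}{j-1}=\frac jm\binom mj$ such minors. The left side of the claim is thus at most

$$
\sum_{j=1}^m(1+j)\binom mj2^j(\sqrt j\,\nu_j)^j\le\sum_{j=1}^m\left(\frac{4em\,\nu_j}{\sqrt j}\right)^j.
$$

Finally, $4e<11$. ∎

*Proof of Theorem 6.1.* Put $\eta_0=66m\kappa/\sigma$, so that $\eta_B\ge\eta_0$. If $\eta_0\ge1$, then $\widehat\pi=\pi_0$ and all claims hold. Assume $\eta_0<1$, which implies $h\ge2m$.

**Neutrality.** Under iid sampling from any $P$, condition on the observations in $B$. The bracket in (4) changes the risks by $\sigma\{\widehat s_By_{\eta_B}+(I+H)\widehat t_B\}$, where $H$ and $y_{\eta_B}$ are evaluated at $X[P]$. The U-statistics are unbiased, so this has mean zero by (3). Lemma 3.1(a) extends the equality to every exchangeable law.

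**Control over splits.** Fix an arbitrary sample and let $\Delta_B=|\bar X_B-\bar X_{B^c}|$. We have $|\bar X_{B^c}|\le|\bar X_B|+\Delta_B$ and $8/\sqrt h\le\kappa/2$. The bracket in Lemma A.1 is therefore at most

$$
\frac{\eta_B}6+\frac{11m(\Delta_B-\kappa/2)_+}{\sigma\sqrt j}.
$$

Use $(a+b)^j\le(2a)^j+(2b)^j$. For $\eta_B<1$ this gives

$$
|\widehat s_B-1|+m|\widehat t_B|\le\frac{\eta_B}2+\Xi_B,\qquad
\Xi_B=\sum_{j=1}^m\left[\frac{22m(\Delta_B-\kappa/2)_+}{\sigma\sqrt j}\right]^j. \tag{5}
$$

Let $B$ be uniform. The difference $\bar X_B-\bar X_{B^c}$ is twice the deviation of $\bar X_B$ from the full sample mean. Hoeffding's inequality without replacement [23], with a union bound over at most $3m^2$ entries, gives

$$
\Pr(\Delta_B>\kappa/2+v)\le6m^2e^{-h\kappa^2/32}e^{-hv^2/8}\le\tau e^{-hv^2/8}\qquad(v\ge0).
$$

Integrating, the $j$th moment of $(\Delta_B-\kappa/2)_+$ is at most $\tau(8j/h)^{j/2}$. Since $22\sqrt8\,m/(\sigma\sqrt h)\le\eta_0/16$,

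$$
\operatorname*{avg}_B\Xi_B\le\tau\sum_{j\ge1}(\eta_0/16)^j\le\tau\eta_0/15. \tag{6}
$$

**Nonnegativity.** Consider a split with $\eta=\eta_B<1$. By (5), we can write $(\widehat s_B,\widehat t_B)=(s',t')+(s'',t'')$ with

$$
|s'-1|+m|t'|\le\eta/2,\qquad |s''|+m|t''|\le\Xi_B.
$$

With $(s',t')$, the contribution of this split to (4), including the leading $\pi_0$, is a mixture with the following weights.

- On $\pi_0$, the weight is $1-(1-\eta)s'\ge\eta/2\ge\eta_0/2$.
- On $\pi_*$, it is $(1-\eta)^2s'\ge(1-5\eta/2)_+$.
- On $\pi_j^\pm$, it is $\tfrac12(1-\eta)(s'\eta/m\pm t_j')\ge0$, since $s'\ge1/2$.

A split with $\eta_B\ge1$ contributes $\pi_0$ and satisfies the final bound in each line.

All the policies lie between $0$ and $\pi_0/\tau$. The remainder from $(s'',t'')$ is therefore at least $-\Xi_B\pi_0/\tau$ pointwise. By (6), its average is at least $-\eta_0\pi_0/15$, which the weight on $\pi_0$ absorbs. Hence

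$$
\widehat\pi\ge\Big(1-\tfrac52\operatorname*{avg}_B\eta_B\Big)_+\pi_*.
$$

The entries of $\widehat\pi(\cdot\mid x)$ sum to one. It is thus a policy within total variation $\frac52\operatorname{avg}_B\eta_B$ of $\pi_*$ at every $x$.

**Expected distance.** Under either sampling scheme, Hoeffding's moment bound gives

$$
\mathbb E|\bar X_B|\le|X[P]|+\sqrt{2\log(6m^2)/h}\le|X[P]|+\kappa/8.
$$

The claim follows from $\frac52\cdot66\cdot\frac98<200$. ∎

### A.5 The minimax rate

*Proof of Theorem 6.2(a).* Under iid sampling, the expected risk changes are zero conditional on the selection sample. Lemma 3.1(a) gives neutrality.

Write $\sigma=\sigma(P)\le1$ and condition on the selection sample. Regret is at most one, so we may assume $mD\le\sigma/2$. The support function of $\ell(\Pi,\widehat P)$ in direction $\lambda$ is at least

$$
\sigma|\lambda|-D\|\lambda\|_1\ge\sigma|\lambda|/2.
$$

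Thus $\widehat\sigma\ge\sigma/2$.

If $\ell(\pi,P)=0$, then $\|\ell(\pi,\widehat P)\|_1\le mD$. Mixing $\pi$ with correctors of total weight at most $mD/\widehat\sigma$ makes its empirical risk changes zero. It follows that

$$
g(\pi_*,P)\ge\operatorname{OPT}(P)-2D-2mD/\sigma.
$$

Also $X[\widehat P]=0$, so $|X[P]|\le D$. By Theorem 6.1, calibration costs at most $400m(D+\kappa)/\sigma$ in expected utility. Adding these bounds and averaging proves (a). ∎

*Proof of Theorem 6.2(b).* For the upper bound, use (a) with $\tau=1/K$ and $\mathbb ED\le\sqrt{2\log(2K(m+1))/h}$.

For the lower bound, give utility one to a set $R$ of $K_0=\lfloor K/4\rfloor\ge256$ actions and utility zero to the rest. For an action in $R$, all $m$ metrics equal one Bernoulli variable. These variables are independent across actions. Under $P_a$, action $a\in R$ has mean $1/2$, and the other actions in $R$ have mean $1/2+\theta$. Outside $R$, give $2m$ actions the metric vectors $\frac12\mathbf 1\pm2\sigma e_j$, and give the rest $\frac12\mathbf 1$.

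The reference has mean $1/2+\bar\theta$ in every metric, where $\bar\theta\le\theta/4$. Put weight $\bar\theta/\theta$ on another action in $R$ and the remaining weight on $a$. This matches the reference risks and has utility one. Moving weight $1/2$ from $a$ to one of the $2m$ special actions shows that $\sigma(P_a)\ge\sigma$.

Let $P_0$ give every action in $R$ mean $1/2+\theta$. Then

$$
\operatorname{KL}(P_a^n\,\|\,P_0^n)=-\frac n2\log(1-4\theta^2)\le\frac83n\theta^2\le\frac18\log K_0.
$$

By Fano's inequality, for some $a$ the mean weight that a given rule puts on $a$ under $P_a$ is at most $1/8+\log2/\log K_0\le1/4$.

Let $y$ be the rule's mean weight outside $R$, which equals its regret. Summing the $m$ constraints, each with tolerance $\theta/4$, gives

$$
m\theta(3/4-y)-2\sigma y\le m\theta/2.
$$

Therefore

$$
y\ge\frac{m\theta}{4(m\theta+2\sigma)}\ge\frac1{12}\min\{1,m\theta/\sigma\}.
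$$

If $\theta=1/4$, the minimum is one. Otherwise $\log K_0\ge\frac12\log K$ gives the stated order. ∎
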